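# Crossover Gives the Self-Adjusting MOEA/D a Superpolynomial Speed-Up on Random Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adjusting MOEA/D adapts its subproblems in order to compute entire Pareto fronts. So far, it has been analyzed on an artificial benchmark and without crossover, whereas its experiments on knapsack problems use crossover. We prove that crossover can be decisive. We consider the bi-objective knapsack problem with $n$ items whose profits and weights are uniformly random integers from a large polynomial range. On a $1-o(1)$ fraction of the instances, and under every monotonic distortion of the objectives, a generational form of the algorithm with uniform crossover computes the exact Pareto front in polynomial expected time. Without crossover, its expected runtime is superpolynomial. Both results also hold for the GSEMO. They rest on two structural properties of random instances. All Pareto-optimal solutions can be assembled, step by step, from pairs of Pareto-optimal parents at logarithmic Hamming distance. Yet for every fixed $k$, some Pareto-optimal solution has no other one within distance $k$.

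## 1 Introduction

The MOEA/D of Zhang and Li [ZL07] solves a multi-objective problem through a family of scalar subproblems. Since a fixed family can miss parts of an irregular Pareto front, Doerr, Krejca, and Weeks [DKW26] proposed a *self-adjusting MOEA/D* (sMOEA/D), which inserts a subproblem wherever two neighboring solutions tie. They proved that it covers the Pareto front of all monotonically distorted LOTZ functions in polynomial expected time. Their proof uses mutation only. Their evidence for harder problems comes from experiments on random knapsack instances, and these use crossover.

This leaves two questions. Can such an algorithm compute the entire Pareto front of typical instances of an NP-hard problem? And does an analysis without crossover lose anything essential?

Existing runtime analyses answer neither. For multi-objective spanning tree and matroid problems, they guarantee the extreme points of the front [Neu07, CDHKW23, DNNS23]. For knapsack problems, they regard approximations [KB06] or special instances [NS18]. Superpolynomial speed-ups from crossover are known for designed functions [JW02, DOS24], for the Ising model on trees [Sud05], and for constructed instances of combinatorial problems [QBF20, Sut21]. For shortest paths, the known speed-up is polynomial [DHK12]. On random knapsack instances, advantages of crossover have been observed empirically [TLL26].

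Closely related is the question whether the Pareto-optimal solutions are connected via small mutations. This fails in the worst case [GKR11]. For random knapsack instances, it has been studied in experiments, where local search is very successful [GKR11, LPF13].

**Our contribution:** We answer both questions for the classic random knapsack model, with profit and weight as the objectives. Its Pareto front contains an optimum for every capacity. With high probability over the instance, the following holds.

- With uniform crossover, the sMOEA/D and the GSEMO cover the Pareto front in polynomial expected time (Theorem 3).
- Without crossover, and with the usual random initialization, both have superpolynomial expected runtime (Theorem 9).
- For every fixed $k$, the Pareto-optimal solutions are disconnected under the $k$-flip neighborhood (Theorem 10).

To our knowledge, this is the first superpolynomial speed-up from crossover proven for almost all instances of a classic NP-hard problem. Nothing is planted in the instances, and the operators are the standard ones.

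The results have limits. The degree of our polynomial is huge. The lower bound shows failure with constant probability, not with high probability. We regard a generational form of the sMOEA/D (Section 3), and our knapsack model differs from the two-constraint model used in the experiments of [DKW26].

Problem-specific polynomial-time algorithms for random knapsack instances are well known [GM84, BV04]. From this literature, we take the description of solutions by reduced costs, the bound $O(\log^2 n/n)$ on the integrality gap [Lue82], and the counting of solutions of small reduced cost [GM84, DDM21]. Lemma 5 is a variant of Lueker's volume-growth argument for random subset sums [Lue98]. Our lower bound uses the dynamic program of Nemhauser and Ullmann [NU69] as a proof device.

## 2 Setting and Terminology

We identify bit strings with subsets of $[n]=\{1,\dots,n\}$ and write $\oplus$ for the symmetric difference. For numbers $a_i$, we let $a(S)=\sum_{i\in S}a_i$. A solution *weakly dominates* another one if it is at least as good in both objectives, and it *dominates* it if it is also strictly better in one. Undominated solutions are *Pareto-optimal*, and their objective values form the *Pareto front*. *With high probability* (w.h.p.) means with probability $1-o(1)$.

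**Objective function.** Let $w_1,\dots,w_n,p_1,\dots,p_n$ be independent and uniform in $[0,1]$. The *real instance* asks to maximize the profit $p(x)$ and to minimize the weight $w(x)$. Fix an integer $c\ge10$, and let $R=n^c$. The *integer instance* has the data $\lceil Rp_i\rceil$ and $\lceil Rw_i\rceil$, which are uniform in $[R]$. The algorithms maximize

$$f(x)=\Big(u\big(\textstyle\sum_{i\in x}\lceil Rp_i\rceil\big),\ v\big(-\sum_{i\in x}\lceil Rw_i\rceil\big)\Big),$$

where $u$ and $v$ are arbitrary strictly increasing functions.

**Theorem 1** ([BRRV23]). *The expected number of Pareto-optimal solutions of the real instance is $O(n^2)$.*

This allows us to switch between the two instances.

**Lemma 2.** *W.h.p., the real and the integer instance have the same Pareto-optimal solutions, and none of these is weakly dominated under $f$ by a different solution.*

*Proof.* Let $\mathcal P_j$ be the set of Pareto-optimal solutions of the real instance on the first $j$ items, and let $\varepsilon=n^{-8}$. By Theorem 1 and Markov's inequality, $\sum_j|\mathcal P_j|^2\le n^7$ w.h.p. Given the first $j-1$ items, the probability that a member of $\mathcal P_{j-1}$ and a member of $\{x\cup\{j\}:x\in\mathcal P_{j-1}\}$ differ by less than $\varepsilon$ in some objective is at most $4\varepsilon|\mathcal P_{j-1}|^2$. Hence w.h.p. this happens for no $j$.

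These two families contain $\mathcal P_j$. By induction on $j$, different members of $\mathcal P_j$ differ by at least $\varepsilon$ in both objectives, and every other subset of $[j]$ is dominated by a member of $\mathcal P_j$ with margin $\varepsilon$ in both objectives. After scaling by $1/R$, rounding changes differences by at most $n/R<\varepsilon$. ∎

**Greedy solutions and losses.** The prefixes of the items sorted by increasing $w_i/p_i$ are the *greedy solutions*. Each maximizes a positively weighted sum of the objectives and is thus Pareto-optimal.

For a *slope* $q\in[n]$, let $s_i=nw_i-qp_i$, and let $G_q=\{i:s_i<0\}$, which is a greedy solution. Item $i$ has the *loss* $\ell_i=|s_i|$ and the *value* $a_i=\operatorname{sign}(s_i)\,p_i$. Then

$$p(G_q\oplus S)=p(G_q)+a(S),\qquad n\,w(G_q\oplus S)=n\,w(G_q)+q\,a(S)+\ell(S).$$

When $q$ is fixed, we write $S$ for $G_q\oplus S$. Thus $T$ weakly dominates $S$ if and only if

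$$0\le q\,\big(a(T)-a(S)\big)\le\ell(S)-\ell(T).\tag{1}$$

Almost surely, different sets have different losses. Given all $s_i$, the $p_i$ are independent, and $p_i$ is uniform on an interval $I_i$ with $[\ell_i/q,\,1-\ell_i/q]\subseteq I_i\subseteq[0,1]$. The density of $s_i$ at $s$ lies between $(1-2|s|/q)/n$ and $1/n$.

## 3 The Self-Adjusting MOEA/D

The algorithm keeps an archive $P$ of mutually incomparable solutions, initialized from two uniformly random ones. Given a reference point $z^*$, the Chebyshev subproblem with parameter $\lambda\in[0,1]$ minimizes

$$g_\lambda(x)=\max\{\lambda\,|z_1^*-f_1(x)|,\ (1-\lambda)\,|z_2^*-f_2(x)|\}.$$

One iteration consists of three steps.

1. *Adjust the decomposition.* Sort $P=\{x^1,\dots,x^s\}$ by increasing $f_1$, and let $z^*=(f_1(x^s),f_2(x^1))$. Use the parameters $0$, $1$, and, for $i<s$,
$$\lambda_i=\frac{z_2^*-f_2(x^{i+1})}{z_1^*-f_1(x^i)+z_2^*-f_2(x^{i+1})}.$$
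The minimizers of $g_{\lambda_i}$ in $P$ are $x^i$ and $x^{i+1}$. Assign $x^i$ to $\lambda_i$, assign $x^1$ to $0$, and assign $x^s$ to $1$.
2. *Generate offspring.* For each subproblem independently, take its solution as the first parent. If crossover is enabled, apply uniform crossover with the solution of a uniformly random subproblem. Then mutate.
3. *Update the archive.* Insert each offspring that is not dominated by a member, and remove the other members that it weakly dominates.

The parameters $\lambda_i$ are those of [DKW26]. We deviate from that work by applying the insertion rule to all neighboring archive members at once, which costs no evaluations, and by fixing the parents at the start of the iteration.

**Setting.** Uniform crossover takes each bit independently from a random parent. Mutation is standard bit mutation, which flips each bit independently with probability $1/n$. The GSEMO starts from one random solution, creates one offspring per iteration from uniformly chosen members of $P$, and also uses step 3.

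Both algorithms have the following properties, regardless of $u$ and $v$.

- We have $|P|\le nR+1$. Every evaluated solution is weakly dominated by a member of $P$, and no member is dominated by an evaluated solution.
- In an iteration, each member is a first parent with probability at least $\rho$, and at most $2\rho$ times in expectation. Here $\rho=1$ for the sMOEA/D and $\rho=1/|P|$ for the GSEMO.
- With crossover, any two members, equal or not, are mated in an iteration with probability at least $(|P|+1)^{-2}$.

**Runtime.** The *runtime* is the number of evaluations of $f$ until $f(P)$ is the Pareto front.

## 4 Mathematical Runtime Analysis With Crossover

Our first main result is that crossover finds every Pareto optimum efficiently.

**Theorem 3.** *There is a constant $C=C(c)$ such that w.h.p. the instance has the following property. For all $u$ and $v$ and every initial archive, the sMOEA/D and the GSEMO with uniform crossover have expected runtime at most $n^C$.*

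For each slope, we identify a critical loss $L_0$. Pareto-optimal sets have loss at most $2L_0$, while sets of loss at most $L_0$ become Pareto-optimal after removing a constant number of items. Splitting a Pareto-optimal set into halves then yields its parents.

We fix a slope $q$ and let $h=\ln q$. Until the proof of Theorem 3, asymptotics refer to $q\to\infty$ and are uniform in $n\ge q$. Let $b=2\cdot10^4$ and $L^*=41bh^2$, and define the *blocks* $Z_j=\{i:jbh<\ell_i\le(j+1)bh\}$ for $0\le j\le41h$.

**Lemma 4.** *There is an absolute constant $c_1\in(0,1)$ such that the following holds with probability $1-O(q^{-10})$. Each block contains between $bh/2$ and $2bh$ items of either sign. Each set of loss at most $L^*$ has at most $5bh$ elements. At most $q^{1/2}$ sets have loss at most $c_1h^2$.*

*Proof.* Each count has mean $(1-o(1))bh$, so the first claim follows from Chernoff bounds. A set of loss at most $L^*$ has at most $4bh$ elements in $Z_0$ and at most $41h$ others.

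The probability that more than $h/4$ items have loss at most $e^{-50}h$ is at most $(8e^{-49})^{h/4}\le q^{-10}$. Otherwise, for $\theta>0$, the number of sets of loss at most $c_1h^2$ is at most

$$e^{\theta c_1h}\prod_{\ell_i\le L^*}\big(1+e^{-\theta\ell_i/h}\big)\le e^{\theta c_1h}\,2^{h/4}\exp\Big(4bh\big(e^{-\theta e^{-50}}+\textstyle\sum_{j\ge1}e^{-\theta jb}\big)\Big).$$

Choose $\theta\ge1$ such that the last factor is at most $e^{h/10}$, and let $c_1=1/(10\theta)$. ∎

We condition on numbers $s_i$ satisfying Lemma 4. We fix a sufficiently large absolute constant $B\in\mathbb N$, in particular with $160b/\sqrt B\le c_1/2$, and let

$$\delta=B^{-2},\qquad\gamma=B^{-3/2},\qquad r=16B^2,\qquad\kappa=3^r.$$

Lemma 5 shows that a few items from one block can shift a large set onto a given point.

**Lemma 5.** *Let $V\subseteq\mathbb R$ be a finite union of intervals, determined by the values outside a block $Z_j$. Let $V$ have measure at least $\nu$ in an interval $J$ of length $1/4$, and let $t$ have distance at most $d$ from the center of $J$. If $s:=4d+17\ln(1/\nu)+3\le20h$, then with probability at least $1-q^{-10}$ there is $U\subseteq Z_j$ with $|U|\le2s$ and $t\in V+a(U)$.*

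*Proof.* Form at least $10^4h$ disjoint pairs of items of opposite sign in $Z_j$. As $I_i\supseteq[1/8,7/8]$, the value $\xi$ of a pair has density at least $1/4$ on $[-1/2,1/2]$. Replace $V$ by $V\cap J$. We reveal the pairs one by one and use only the successful ones.

While the center of $J$ is farther than $1/4$ from $t$, a pair is successful if $|\xi|\in[1/4,1/2]$ and $\xi$ points toward $t$. This has probability at least $1/16$, and we then shift $V$ and $J$ by $\xi$. At most $4d+1$ successes are needed.

Next, while $|V|<1/8$, we have

$$\int_{-1/2}^{1/2}|(V+\xi)\cap(J\setminus V)|\,d\xi=|V|\,|J\setminus V|\ge|V|/8.$$

The integrand is at most $|V|$, so it is at least $|V|/16$ with probability at least $1/64$. In this case, we replace $V$ by $(V\cup(V+\xi))\cap J$. At most $17\ln(1/\nu)+1$ successes are needed.

Finally, once $|V|\ge1/8$, a pair satisfies $t\in V+\xi$ with probability at least $1/32$. In total, we need at most $20h$ successes in $10^4h$ trials, each of conditional probability at least $1/64$. A Chernoff bound gives the claim. ∎

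We call a level $L$ *saturated* if for each $t\in\frac1q\mathbb Z$ with $|t|\le\delta h+1$, some set $T$ has $\ell(T)\le L$ and $a(T)\in[t,t+1/q]$. By (1), every Pareto-optimal $S$ with $|a(S)|\le\delta h$ then has $\ell(S)\le L+2$. Lemma 5 with $V=[-1/q,0]$ and the block $Z_0$, and a union bound over $t$, give

$$\Pr[\,40bh^2\text{ is saturated}\,]\ge1-q^{-8}.\tag{2}$$

Divide each $I_i$ into $\lceil h\rceil$ equal parts, and let the *coarse value* $\bar a_i$ be the signed midpoint of the part containing $p_i$. Sets of loss at most $L^*$ satisfy $|a(T)-\bar a(T)|\le5b$. We call a vector $d\in\{-1,0,1\}^n$ *short* if $|\sum_id_ia_i|\le L^*/q$. Lemma 6 shows that short vectors are rare.

**Lemma 6.** *Let $\mathcal D$ be a set of at most $q^{1-\delta/2}$ vectors in $\{-1,0,1\}^n$, supported on items of loss at most $L^*$ and determined by the coarse values. With probability at least $1-q^{-4}$, at most $\kappa$ of them are short.*

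*Proof.* Given the coarse values, the relevant $a_i$ are independent with densities at most $2h$. Any $r$ linearly independent integer vectors have an $r\times r$ minor of absolute value at least $1$. Conditioning on the coordinates outside this minor shows that all $r$ vectors are short with probability at most $(4hL^*/q)^r$.

Hence the short vectors in $\mathcal D$ have rank at least $r$ with probability at most $(4hL^*q^{-\delta/2})^r\le q^{-r\delta/4}=q^{-4}$. A subspace of dimension less than $r$ contains at most $3^r$ vectors from $\{-1,0,1\}^n$. ∎

Let $\mathcal F(L)=\{T:\ell(T)\le L,\ |\bar a(T)|\le2\delta h\}$. The *critical loss* $L_0$ is the least $L\le L^*$ with $|\mathcal F(L)|\ge q^{1-\delta}$, or $L^*$ if there is none. Let $\mathcal F=\mathcal F(L_0)$. Then $|\mathcal F|\le q^{1-\delta}+1$, and $L_0\ge c_1h^2$ by Lemma 4.

**Lemma 7.** *With probability $1-O(q^{-2})$, every Pareto-optimal $S$ with $|a(S)|\le\delta h$ satisfies $\ell(S)\le\min\{L^*,2L_0\}$.*

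*Proof.* By (2), we only need to treat the case $L_0<L^*$, where $|\mathcal F|\ge q^{1-\delta}$.

For $B\le j<2B$, consider the sets that avoid $Z_j$ and have $\ell(T)\le L^*$ and $|\bar a(T)|\le43\delta h$. If there are at least $q^{1-\gamma}$ of them, let $\mathcal G_j$ consist of the $\lceil q^{1-\gamma}\rceil$ with the smallest loss. This family depends only on the coarse values outside $Z_j$.

We claim that some $\mathcal G_j$ exists and contains only sets of loss at most $L_0$. Each $T\in\mathcal F$ has at most $L^*/(Bbh)$ elements in these $B$ blocks, hence at most $41\delta h$ in one block $Z_j$. The number of possible pairs $(j,T\cap Z_j)$ is at most

$$B\,\big(4eb/(41\delta)\big)^{41\delta h}\le q^{\gamma/2}.$$

Thus at least $q^{1-\gamma}$ members of $\mathcal F$ share such a pair. Removing their common part in $Z_j$ proves the claim.

For each existing $\mathcal G_j$ and each $T\in\mathcal G_j$, apply Lemma 6 to $\{\mathbf 1_{T'}-\mathbf 1_T:T'\in\mathcal G_j\}$. With probability $1-O(q^{-3})$, no point lies in more than $\kappa$ of the intervals $[a(T)-1/q,\,a(T)]$ with $T\in\mathcal G_j$. Their union $V_j\subseteq[-44\delta h,44\delta h]$ then has measure at least $q^{-\gamma}/\kappa$, and so it has measure at least $q^{-2\gamma}$ in some interval of length $1/4$.

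We apply Lemma 5 to each $V_j$ with this property, the block $Z_j$, and all $t$ in the definition of saturation. Here $s\le184\delta h+34\gamma h+3\le40\gamma h$. The added items have total loss at most $80\gamma h\cdot2Bbh\le c_1h^2/2$. Hence $L_0+c_1h^2/2$ is saturated with probability $1-O(q^{-2})$. As $L_0\ge c_1h^2$, the lemma follows. ∎

Lemma 8 provides the parents.

**Lemma 8.** *With probability $1-O(q^{-2})$, every nonempty Pareto-optimal $S$ with $|a(S)|\le\delta h$ has at most $5bh$ elements and has disjoint Pareto-optimal proper subsets $S_1,S_2$ with $|a(S_1)|,|a(S_2)|\le\delta h$ and $|S\setminus(S_1\cup S_2)|\le2\kappa+2$.*

*Proof.* For $U\in\mathcal F$, let

$$\mathcal D_U=\{\mathbf 1_T-\mathbf 1_{U'}:T\in\mathcal F,\ U'\subseteq U,\ |U\setminus U'|\le\kappa\}.$$

Its size is at most $|\mathcal F|(5bh+1)^\kappa\le q^{1-\delta/2}$. By Lemmas 6 and 7, we may assume that each $\mathcal D_U$ contains at most $\kappa$ short vectors and that $\ell(S)\le\min\{L^*,2L_0\}$. In particular, $|S|\le5bh$.

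The polytope of all $\xi\in[0,1]^S$ with $\sum\xi_i\ell_i=\ell(S)/2$ and $\sum\xi_ia_i=a(S)/2$ is nonempty, and a vertex has at most two fractional coordinates. Its ones and its zeros form two disjoint sets that miss at most two elements of $S$. Either set $U$ satisfies $\ell(U)\le\ell(S)/2\le L_0$ and $|a(U)|\le\delta h/2+2$. So $U\in\mathcal F$ and $U\ne S$.

It remains to make $U$ Pareto-optimal by removing at most $\kappa$ elements. Let $U_0=U$. Suppose that $t\le\kappa$ and that $U_t$ is dominated by some $T_t$. By (1), we have $T_t\in\mathcal F$, and $d_t=\mathbf 1_{T_t}-\mathbf 1_{U_t}$ is a short member of $\mathcal D_U$. Since $\ell(T_t)<\ell(U_t)$, there is $i_t\in U_t\setminus T_t$. Let $U_{t+1}=U_t\setminus\{i_t\}$.

Coordinate $i_t$ is $-1$ in $d_t$ and nonnegative in all later vectors. Thus the $d_t$ are distinct, and one of $U_0,\dots,U_\kappa$ is Pareto-optimal. ∎

**Combining the slopes.** We now cover the whole front.

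*Proof of Theorem 3.* Let $q_0=\lceil(\ln n)^{1/10}\rceil$. W.h.p., Lemmas 2 and 8 hold, the latter for all $q\in(q_0,n]$. The size of $G_q\setminus G_{q-1}$ is binomial with mean $1/2$, so w.h.p. it is at most $\delta\ln q$ for all these $q$. Then Lemma 8 applies to every Pareto-optimal $x\ne G_q$ with $p(G_{q-1})\le p(x)\le p(G_q)$, and recursively to the subsets it provides.

Next, let $x$ be Pareto-optimal with $p(x)\le p(G_{q_0})$. W.h.p., $|G_{q_0}|\le q_0$, and hence $w(x)\le w(G_{q_0})\le q_0^2/n$. W.h.p., every item of weight at most $q_0^2/n$ has profit greater than $q_0^{-3}$. Then $x\subseteq G_{q_0^5}$, and this set has at most $\ln n$ elements w.h.p. So $x$ is a possible crossover offspring of two greedy solutions, $\emptyset$ and $G_{q_0^5}$, at distance at most $\ln n$.

All remaining Pareto-optimal solutions satisfy $w(x)\ge w(G_n)$. Exchanging profits with weights and complementing all solutions preserves the distribution, domination, and the greedy solutions. It maps the remaining solutions to those already treated.

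List the greedy solutions first, in their natural order, and then use induction on $|S|$ for each slope. This orders the Pareto-optimal solutions such that the first is $\emptyset$ and every other one arises from two earlier ones at distance $O(\log n)$ by a crossover and at most $2\kappa+2$ bit flips. If these parents are in $P$, an iteration creates the solution with probability at least $(nR+2)^{-2}n^{-O(1)}$. By Lemma 2, it then stays in $P$.

The solution $\emptyset$ is found after at most $nR$ improvements of the lightest member of $P$. Each needs only a mating of this member with itself and one bit flip. There are at most $nR+1$ Pareto-optimal solutions, and an iteration costs at most $nR+2$ evaluations. Summing the waiting times proves the theorem. ∎

## 5 Mathematical Runtime Analysis Without Crossover

Our second main result is that mutation alone does not suffice.

**Theorem 9.** *For all $k\in\mathbb N$ and $\eta>0$, there is $\zeta>0$ such that for all large $n$, the instance has the following property with probability at least $1-\eta$. For all $u$ and $v$, the runtime of the sMOEA/D and of the GSEMO without crossover exceeds $n^k$ with probability at least $\zeta$. Consequently, for every fixed $k$, the expected runtime exceeds $n^k$ w.h.p. over the instance.*

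We call a Pareto-optimal solution $x$ *$k$-isolated* if every solution at Hamming distance between $1$ and $k$ from $x$ is dominated by a Pareto-optimal solution other than $x$.

**Theorem 10.** *For all $k\ge1$ and $\eta>0$, there is $W$ such that for all large $n$, with probability at least $1-\eta$, the real instance has a $k$-isolated solution of weight at most $W/n$.*

Theorem 10 alone gives no runtime bound, since an algorithm can reach an isolated solution through neighbors that it does not yet know to be dominated. We first prove Theorem 10 and then show that, with constant probability, this does not happen.

### 5.1 Isolated Pareto-Optimal Solutions

In the *ideal model* with integer parameter $h$, the losses form a Poisson process of rate $2$ on $[0,h^3]$, the values are independent and uniform in $[-1,1]$, and domination is defined by (1).

**Lemma 11.** *Fix $k\ge1$. For each large $h$, there is an integer $Q$ with $\ln Q=\Theta(h)$ such that for every $q\in[Q,2Q]$, with probability at least $\exp(-O(h^{0.7}))$, the ideal model contains a set $S$ with these properties.*

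1. *$S$ is undominated, $\ell(S)=O(h^2)$, and $|a(S)|\le h^{0.9}$.*
2. *Every $Y$ with $1\le|Y\oplus S|\le k$ is dominated, but not by $S$.*

The proof, given in the appendix, takes for $S$ the items of smallest loss, up to a total loss slightly beyond the point where domination becomes likely. Keeping $S$ undominated is then only moderately improbable. Since every item of $S$ has a small loss, a constant number of flips does not escape the region where domination is likely.

*Proof of Theorem 10.* Let $h$ be a large constant. As $n\to\infty$, the points $(nw_i,p_i)$ with $nw_i\le3Q$ converge in total variation to a unit-rate Poisson process on $[0,3Q]\times[0,1]$. Consider $\Omega(Q^{0.3})$ slopes in $[Q,2Q]$ at mutual distance at least $Q^{0.7}$. The *strip* of a slope consists of the points of loss at most $h^3$.

Let $\varepsilon=Q^{-0.6}$. Strip points with $p_i\le\varepsilon$ satisfy $nw_i\le3Q\varepsilon$, so there are none except with probability $3Q\varepsilon^2=3Q^{-0.2}$. The parts of the strips with $p_i>\varepsilon$ are disjoint, since $Q^{0.7}\varepsilon>2h^3$. They thus carry independent processes, each within total variation distance $2h^3\varepsilon$ of the ideal model.

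By Lemma 11, each slope succeeds with probability $Q^{-o(1)}$. Hence some slope $q$ has a set $S$ as in the lemma, with probability tending to $1$ as $h\to\infty$. By Lemma 4 and (2), we may also assume that the level $L^*=O(h^2)$ is saturated for all slopes in $[Q,2Q]$.

Any set dominating $S$ has smaller loss and thus lies in the strip. So $S$ is Pareto-optimal. Let $1\le|Y\oplus S|\le k$. If $Y$ lies in the strip, then it is dominated by a Pareto-optimal set other than $S$ by property 2.

Otherwise, $\ell(Y)>h^3$ and $|a(Y)|\le h^{0.9}+k$. Saturation gives a set $T$ with $\ell(T)\le L^*$ and

$$0\le q\,(a(T)-a(Y))\le h^3/2,\qquad q\,|a(T)-a(S)|>L^*.$$

By (1), $T$ dominates $Y$, and $S$ does not weakly dominate $T$. Hence $G_q\oplus S$ is $k$-isolated.

This solution uses only items with $nw_i\le3Q$. With probability tending to $1$, there are at most $6Q$ of them, so $W=18Q^2$ suffices. ∎

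### 5.2 Missing an Isolated Solution

From now on, weights and profits are those of the integer instance divided by $R$. A *chain* is a set of items in which, of any two, one is at least as light and at least as profitable as the other.

**Lemma 12.** *For all $k\ge1$ and $\eta>0$, there is an integer $W$ such that for all large $n$, the following holds with probability at least $1-\eta$.*

1. *There are two different Pareto-optimal solutions $x',x''$ of weight at most $W/(2n)$. For $x^*\in\{x',x''\}$, every solution at distance between $1$ and $k$ from $x^*$ is dominated by a Pareto-optimal solution other than $x^*$ of weight at most $W/(2n)$.*
2. *At most $2W$ items have weight at most $W/n$.*
3. *For all integers $m\in[W,n]$, the items of weight at most $m/n$ can be partitioned into at most $m^{0.6}$ chains, and at least $m/8$ items have weight in $(m/(2n),m/n]$ and profit at least $1/2$.*

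*Proof.* Each of the following steps fails with arbitrarily small probability if its constants are large enough.

Theorem 10 gives a $k$-isolated $x'$ of weight $O(1/n)$, which has at most $k'$ items for some constant $k'\ge k$. It also gives a $k'$-isolated $x''$ of weight $O(1/n)$. Since $\emptyset$ and a singleton are Pareto-optimal, $x''$ has more than $k'$ items. So $x''\ne x'$.

For large $W$, some greedy solution $G$ of weight at most $W/(4n)$ has profit at least $\max\{p(x'),p(x'')\}+k+1$. It dominates all the neighbors in question that have weight at least $W/(3n)$. Lighter neighbors have lighter dominators. These dominations survive rounding, because w.h.p. all subset sums of the real data of the items of weight at most $W/n$ differ by more than $n^{-8}$. With Lemma 2, this proves part 1.

The counting claims follow from Chernoff bounds. For the real data, an antichain of $s=\lceil m^{0.6}\rceil$ items of weight at most $m/n$ exists with probability at most $\binom ns(m/n)^s/s!\le(e^2m/s^2)^s$, which is summable over $m$. Dilworth's theorem gives the chains, and rounding preserves them. ∎

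We fix an instance satisfying Lemmas 2 and 12. Constants may now depend on $W$. Let $\mathcal K$ be the set of solutions of weight at most $W/n$. It has at most $2^{2W}$ members, each of profit at most $2W$. No solution outside $\mathcal K$ weakly dominates one inside.

A member of $\mathcal K$ is *new* if it has not been evaluated. Let $k_0=c+2$, so that $|P|\le n^{k_0}$. We say that an integer $m\in[W,n]$ is *guarded* if $m=n$ or if some evaluated solution has weight at most $m/n$ and profit greater than $2W+k_0$.

**Lemma 13.** *If $m$ is guarded, then the expected number of offspring in an iteration that are new members of $\mathcal K$ is $O(\rho\,m^{0.6}/n)$.*

*Proof.* Fix a new $x\in\mathcal K$. A parent $y\in P$ at distance $j\ge1$ mutates into $x$ with probability at most $n^{-j}$. Parents with $j>k_0$ and parents with $y\subseteq x$ thus contribute $O(\rho/n)$ in total.

Any other parent has profit at most $2W+k_0$. As it is not dominated by an evaluated solution, all its items have weight at most $m/n$. Write $y=y'\cup\{i\}$, where $i\notin x$ and $y'$ has distance $j-1$ from $x$. There are at most $n^{j-1}$ choices for $y'$. Since the members of $P$ are incomparable, each $y'$ admits at most one $i$ per chain. Hence each distance $j\le k_0$ contributes at most $2\rho\,m^{0.6}/n$. ∎

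We split a run into three phases and show that, with constant probability, each takes a prescribed course.

**Phase 1.** This phase lasts until a member of $\mathcal K$ is evaluated. If it never ends, the runtime is infinite. W.h.p., the initial solutions are outside $\mathcal K$. By Lemma 13 with $m=n$, an iteration creates $O(n^{-0.4})$ members of $\mathcal K$ in expectation. As the offspring are independent, w.h.p. the phase ends with exactly one evaluated member $z\in\mathcal K$.

**Phase 2.** We show that, with probability at least $1/2$, a constant $m$ becomes guarded before a second member of $\mathcal K$ is evaluated.

Let $m_1$ be a large constant, and let $m\ge m_1$ be guarded. Put $\mu=\lceil m^{0.8}\rceil$ and $s=2(2W+k_0)+1$. For $t=0,\dots,s$, we wait for an evaluated solution of weight at most $(W+t\mu)/n$ and profit at least $t/2$. For $t=0$, this is $z$.

Once step $t<s$ is reached, $P$ contains such a solution. It has only $O(1)$ items of weight above $\mu/(2n)$. By Lemma 12, there are $\Omega(\mu)$ items whose addition completes step $t+1$. So an iteration completes this step with probability $\Omega(\rho\mu/n)$. By Lemma 13, the probability that a new member of $\mathcal K$ appears no later than this is $O(m^{0.6}/\mu)=O(m^{-0.2})$.

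After step $s$, the number $\lceil m^{0.9}\rceil$ is guarded. We start with $m=n$ and repeat until $m<m_1$. The failure probabilities sum to $O(m_1^{-0.2})\le1/2$.

**Phase 3.** Now an iteration creates a new member of $\mathcal K$ with probability $O(\rho/n)$. Any prescribed new member at distance $1$ from a solution in $P$ is created, with no other new member, with probability $\Omega(\rho/n)$. Hence *with constant probability, the next new member of $\mathcal K$ is the one we prescribe.* Since $|\mathcal K|=O(1)$, we can prescribe any admissible sequence at the cost of a constant factor.

Choose an item $i^*\in x'\oplus x''$. Let $x^*$ be the one of $x',x''$ that differs from $z$ at $i^*$. Let $\mathcal Y$ be the set of Pareto-optimal solutions other than $x^*$ of weight at most $W/(2n)$. We construct an admissible sequence that contains $\mathcal Y\setminus\{z\}$ and avoids $x^*$.

Order the items as follows: first those in $z\setminus\{i^*\}$, then the other items except $i^*$, and last $i^*$. For $y\in\mathcal Y$, let $y^{(t)}$ agree with $y$ on the first $t$ items and with $z$ on the rest. These solutions have three properties.

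- Each $y^{(t)}$ is contained in $z$ or in $y\cup\{i^*\}$, and hence lies in $\mathcal K$.
- No $y^{(t)}$ equals $x^*$. For $t<n$, they differ at $i^*$, and $y^{(n)}=y$.
- No other solution that agrees with $z$ after position $t$ weakly dominates $y^{(t)}$. Otherwise, changing both to agree with $y$ after position $t$ would contradict Lemma 2.

In stage $t=1,\dots,n$, we create all $y^{(t)}$ that differ from $y^{(t-1)}$, each once, by flipping the $t$-th item. If this flip adds the item, we process the parents $y^{(t-1)}$ by decreasing weight. If it removes the item, we process them by increasing profit.

Each parent is in $P$ when it is needed. By the third property, no other solution from an earlier stage weakly dominates it. Solutions created earlier in the current stage are heavier than it in the first case and less profitable in the second. Solutions outside $\mathcal K$ are heavier. So the sequence is admissible.

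**Combining the phases.**

*Proof of Theorem 9.* With constant probability, all three phases take the course described. Then all of $\mathcal Y$ has been evaluated, but $x^*$ has not. By Lemma 12, no solution at distance between $1$ and $k$ from $x^*$ is ever in $P$ again. Each later offspring therefore equals $x^*$ with probability at most $n^{-k-1}$. W.h.p., none of the next $n^k$ offspring does. By Lemma 2, the Pareto front is not covered until $x^*$ is found.

For the last claim, apply the first one with $k+1$ and let $\eta\to0$. ∎

## 6 Conclusion

We proved that, on almost all random knapsack instances and under all monotonic distortions, uniform crossover turns a superpolynomial expected runtime into a polynomial one. The dynamic decomposition makes every Pareto-optimal solution in the archive available as a parent. Mutation cannot bridge the gaps between these solutions efficiently, but crossover can, because two nearby parents single out the few bits worth changing.

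It remains open whether mutation-only algorithms fail with high probability, and how quickly the isolation radius grows with $n$. Further natural steps are a polynomial bound of small degree, the original update order of [DKW26], and knapsack problems with several constraints or more objectives.

## A Appendix: Proof of Lemma 11

Asymptotics refer to $h\to\infty$, and constants may depend on $k$. We number the items by increasing loss and let $K=3k+3$ and $\Lambda=h\lceil\ln h\rceil$.

**Step 1: Choosing $Q$ and $S$.** With probability $1-o(1)$, each interval $(jh,(j+1)h]$ with $0\le j<h^2$ contains between $h$ and $3h$ losses. We only consider such losses.

Items of loss at most $\Lambda$ are *base* items. Those of loss at most $0.95\,h\ln h$ are *low*, and the other base items are *middle*. The sum of $e^{-\ell_i/h}$ is $\Theta(h)$ over the base items, $\Theta(h^{0.05})$ over the middle items, and $O(1)$ over the non-base items.

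Let $N(t)$ be the number of sets of base items with loss at most $t$. Let $L_1$ maximize $N(t)e^{-t/h}$, and let $M\ge1$ be the maximum. Let $\mathcal T$ be the family of the $N_1=N(L_1)$ base sets of loss at most $L_1$.

Grouping the base sets by $\lceil\ell(T)/h\rceil$, which takes $O(h\ln^2h)$ values, gives

$$\Xi:=\prod_{i\text{ base}}\big(1+e^{-\ell_i/h}\big)\le h^2M.\tag{3}$$

Hence $N_1\ge M\ge e^{\Omega(h)}$. Moreover,

$$e^{L_1/h}\le N_1\le e^{L_1/(2h)}\prod_i\big(1+e^{-\ell_i/(2h)}\big)=e^{L_1/(2h)+O(h)}.$$

So $L_1=O(h^2)$ and $\ln N_1=\Theta(h)$. By the pigeonhole principle, there is a power of two $Q$ such that, with probability $\Omega(1/h)$, the losses are as above and $Q\le N_1h^{K+0.3}\le2Q$. We fix such losses and any $q\in[Q,2Q]$. Then $N_1/q=\Theta(h^{-K-0.3})$.

Choose a constant $A$ such that the items of loss at most $Ah$ have total loss at least $L_1+h^2$. Let $S$ be the shortest initial segment of the items with

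$$L:=\ell(S)\ge L_1+K(\Lambda+2h)+(k+1)Ah+h.$$

Then $S$ has $O(h)$ items, each of loss at most $Ah$, and $L=L_1+K\Lambda+O(h)$. It follows that $hMe^{L/h}/q=\Theta(h^{0.7})$.

The number of all sets of loss at most $t$ is at most $\sum_EN(t-\ell(E))=O(Me^{t/h})$, where $E$ ranges over the sets of non-base items. Integrating over $t$, we obtain for every set $U$ and every $L'$ that

$$\sum_{D\supseteq U,\ \ell(D)\le L'}\frac{L'-\ell(D)+h}{q}=O\big(h^{0.7}\,e^{(L'-L-\ell(U))/h}\big).\tag{4}$$

By (3), the number of sets of low items with loss at most $t$ is at most

$$e^{t/h}\,\Xi\prod_{i\text{ middle}}\big(1+e^{-\ell_i/h}\big)^{-1}\le Me^{t/h}\exp(-\Omega(h^{0.05})).\tag{5}$$

**Step 2: Keeping $S$ undominated.** A *rival* is a set $D\ne S$ with $\ell(D)\le L$. Let $\omega(D)=(L-\ell(D)+h)/q$. Given $a_1,\dots,a_{j-1}$, let $F_j$ be the set of values $a_j\in[-1,1]$ for which some rival $D$ with $\max(D\oplus S)=j$ dominates $S$. Each such rival contributes an interval of length at most $\omega(D)$. By (4) and (5), we always have

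$$\sum_j|F_j|=O(h^{0.7}),\qquad\sum_{j\text{ low}}|F_j|\le\exp(-\Omega(h^{0.05})),\qquad|F_j|=O(h^{-0.25})\ \text{ for all }j.$$

Let $\Pr^*$ be the law under which each $a_j$, in turn, is uniform on $[-1,1]\setminus F_j$. Under $\Pr^*$, the set $S$ is undominated. The density of $\Pr^*$ with respect to the original law is at most $\prod_j(1-|F_j|/2)^{-1}=\exp(O(h^{0.7}))$. It thus suffices to show that the other properties hold with $\Pr^*$-probability $\Omega(h^{-0.6})$.

Under $\Pr^*$, every $a_j$ has conditional density at most $1$ given the earlier values. This has two consequences, both valid conditional on any initial segment of the values.

- (F1) A nonzero integer linear form in the remaining values has density at most $1$.
- (F2) If $J\ne J'$ are nonempty sets of remaining items and $I,I'$ are intervals, then $a(J)\in I$ and $a(J')\in I'$ hold together with probability at most $|I|\,(|I|+|I'|)$.

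For (F1), reveal the values up to the last one that occurs. For (F2), the probability is at most $|I|\,|I'|$ if $\max J\ne\max J'$. Otherwise, $a(J')-a(J)$ is a nonzero form in earlier values that must lie in an interval of length $|I|+|I'|$. Given these values, the last one must lie in an interval of length $|I|$.

**Step 3: Many sets lie near $S$.** Since $(1+2x)/(1+x)\le e^x$, the number of $T\in\mathcal T$ with more than $h^{0.1}$ middle items is at most $e^{L_1/h}\,\Xi\,e^{O(h^{0.05})}\,2^{-h^{0.1}}$. By (3), this is $o(N_1)$. Consider any other $T\in\mathcal T$.

Couple $\Pr^*$ with independent uniform values $a'_j$, letting $a_j=a'_j$ unless $a'_j\in F_j$. A sum of $s$ independent uniform values lies in $[-1/2,1/2]$ with probability $\Omega((s+1)^{-1/2})$.

The low part of $a(T)-a(S)$ has $O(h\ln h)$ terms. It thus lies in $[-1/2,1/2]$ with probability $\Omega((h\ln h)^{-1/2})$. Given the low values, the middle part does so with probability at least $\Omega(h^{-0.05})-h^{0.1}\cdot O(h^{-0.25})=\Omega(h^{-0.05})$.

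Hence $\mathcal T_0=\{T\in\mathcal T:|a(T)-a(S)|\le1\}$ has expected size at least $2h^{-0.6}N_1$. As $|\mathcal T_0|\le N_1$, the event

$$\mathcal C=\{|\mathcal T_0|\ge h^{-0.6}N_1\}$$

has $\Pr^*$-probability at least $h^{-0.6}$. It depends only on the base values.

**Step 4: Covering one target.** Let $H_1$ and $H_2$ be the sets of items with loss in $(\Lambda,\Lambda+h]$ and $(\Lambda+h,\Lambda+2h]$, respectively. A *target* is a pair $(y,H)$ of one of two types.

1. We have $y=a(Y)$ and $H=H_2$, where $1\le|Y\oplus S|\le k$ and all items of $Y$ have loss at most $\Lambda+h$.
2. We have $y=a(S)+t$ and $H=H_1$, where $t$ is a fixed real number with $h^3/q\le|t|\le k$.

The target is *covered* if some set $D$, with no item later than $H$, satisfies $\ell(D)\le L-kAh-h$ and $0\le a(D)-y\le h/q$. We claim that for every target,

$$\Pr{}^*[\,\mathcal C\text{ holds and the target is not covered}\,]=O(h^{1.3-K}).\tag{6}$$

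For type 1, fix $i\in Y\oplus S$, and let $\tilde T$ arise from $T\in\mathcal T$ by making it agree with $S$ at $i$. For type 2, let $\tilde T=T$. The map $T\mapsto\tilde T$ is at most two-to-one, $\tilde T$ is a base set, and $\ell(\tilde T)\le L_1+Ah$. In particular, $\ell(\tilde T\cup J)\le L-kAh-h$ for all $J\subseteq H$ with $|J|=K$.

Let $L_2=L-K\Lambda\ge L_1+Ah$. A set $T'$ with $\ell(T')\le L_2$ *blocks* $\tilde T$ if

- (α) $T'\ne\tilde T$ and $|a(T')-a(\tilde T)|\le h/q$, or
- (β) $|a(T')-a(\tilde T)+y-a(S)|\le(L_2-\ell(T')+h)/q$.

For type 1, the form in (β) has a nonzero coefficient at $i$. For type 2, it is non-constant unless $T'=\tilde T$, and then (β) fails because $|t|\ge h^3/q$. By (F1) and (4), each $\tilde T$ is blocked with probability $O(h^{0.7-K})$. By Markov's inequality, at most $h^{-0.6}N_1/4$ sets are blocked, except with probability $O(h^{1.3-K})$.

Split $H$ into $\lceil\ln^2h\rceil$ consecutive groups of size $\Omega(h/\ln^2h)$. Fix a group $\Gamma$, and condition on all earlier values. Let $\mathcal U$ consist of the sets $\tilde T$ with $T\in\mathcal T_0$ that are not blocked by any set of earlier items. If $\mathcal C$ holds and few sets are blocked, then $|\mathcal U|\ge h^{-0.6}N_1/4$ for every group. So (6) follows once we show that, whenever $\mathcal U$ is this large, $\Gamma$ covers the target with conditional probability $\Omega(1)$.

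For $U\in\mathcal U$ and $J\subseteq\Gamma$ with $|J|=K$, let $E_{U,J}$ be the event

$$a(J)\in[\,y-a(U),\ y-a(U)+h/q\,].$$

It implies that $U\cup J$ covers the target. Let $X$ be the number of these events that occur, and let

$$\mu=|\mathcal U|\binom{|\Gamma|}{K}\frac hq=\Omega\big(h^{0.1}/\ln^{2K}h\big)\ge1.$$

As (α) fails, events with the same $J$ are disjoint. By (F1) and (F2), $\mathrm E^*[X^2]\le\mu+2\mu^2\le3\mu^2$.

For the first moment, fix $U$ and $J$. Let $\Pr^J$ be defined like $\Pr^*$, except that the values in $J$ are uniform on all of $[-1,1]$. Comparing densities gives

$$\Pr{}^*[E_{U,J}]\ge\Pr{}^J[\,E_{U,J}\text{ and }a_j\notin F_j\text{ for all }j\in J\,].$$

The interval in $E_{U,J}$ lies in $[-k-3,k+3]$. Since $K>k+3$, the density of a sum of $K$ uniform values is bounded away from zero there. Hence $\Pr^J[E_{U,J}]=\Omega(h/q)$.

If $a_j\in F_j$ for some $j\in J$, then a rival $D$ with $\max D=j$ dominates $S$. Let $J'=D\cap\Gamma$ and $T'=D\setminus\Gamma$, so that $T'$ consists of earlier items. We distinguish two cases.

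If $J'=J$, then $\ell(T')\le L_2$ and

$$0\le a(T')+a(J)-a(S)\le(L_2-\ell(T'))/q.$$

Together with $E_{U,J}$, this gives (β) for $U$, contradicting $U\in\mathcal U$.

If $J'\ne J$, we use (F2), which also holds for $\Pr^J$. The probability that $E_{U,J}$ occurs and $D$ dominates $S$ is at most $(h/q)\,\omega(D)$. By (4), the sum over all rivals that meet $J$ is $O(h^{-0.3})\cdot h/q$.

Therefore $\Pr^*[E_{U,J}]=\Omega(h/q)$ and $\mathrm E^*[X]=\Omega(\mu)$. The Cauchy–Schwarz inequality gives $\Pr^*[X>0]=\Omega(1)$, which proves (6).

**Step 5: All neighbors.** Let $1\le|Y\oplus S|\le k$. Then $\ell(Y)\ge L-kAh$, so by (1), any set covering a target with $y=a(Y)$ dominates $Y$.

If all items of $Y$ have loss at most $\Lambda+h$, we apply (6) with type 1. Otherwise, given all values up to the end of $H_1$, the difference $t=a(Y)-a(S)\in[-k,k]$ has density at most $1$ by (F1). We then integrate (6) for type 2 over $t$, and the excluded range $|t|<h^3/q$ contributes at most $2h^3/q$. In both cases, the probability that $\mathcal C$ holds and $Y$ is undominated is $O(h^{1.3-K})$.

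There are $O(h^{3k})$ sets $Y$, so the total failure probability is $O(h^{-1.7})$. If $S$ dominates $Y$, then $|a(Y)-a(S)|\le h^4/q$. By (F1), this happens for some $Y$ with probability $e^{-\Omega(h)}$. Finally, Hoeffding's inequality and the coupling from Step 3 show that $|a(S)|\le h^{0.9}$ except with probability $\exp(-\Omega(h^{0.05}))$.

Since $\Pr^*[\mathcal C]\ge h^{-0.6}$, all properties hold with $\Pr^*$-probability $\Omega(h^{-0.6})$. Together with Steps 1 and 2, this proves the lemma. ∎
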